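# A Short Proof of the Optimal Robust Subsidy Theorem for Principal-Agent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal pays non-negative subsidies to an agent in a Markov Decision Process, and the agent may answer with any policy within $\epsilon$ of its own optimum. Hu and Tao (2026) proved that the principal's best guarantee is the maximum of an explicit concave function of one variable, and they identified an optimal subsidy scheme. We give a short proof of their full theorem without linear programming. Their schemes leave the principal a fixed share of the social welfare, up to a constant, which gives the lower bound. For an arbitrary scheme, the principal's guarantee is a convex function of the agent's tolerance. A supporting line of this function, evaluated at a single mixture of two policies, gives the matching upper bound.

## 1 Introduction

A principal who steers an agent through payments cannot always count on the agent to optimize exactly. A cautious principal therefore judges a subsidy scheme by its payoff against the most harmful nearly optimal response. In a Markov Decision Process (MDP), this leads to a max-min problem with one payment for every state, action and timestep. The admissible responses depend on the payments, and the objective need not be concave in them.

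The main theorem of Hu and Tao (2026, Theorem 4.1) nevertheless reduces the problem to the choice of one number $x\in[0,1)$. Their proof, the only one we know of, passes through a sequence of optimization problems. It dualizes the agent's linear program, with a variable for each state and timestep and one more for the incentive constraint. It then reorders the maximizations and eliminates the subsidies in terms of the dual variables. Finally, it solves a second linear program by identifying it with an auxiliary MDP, and rescales the solution. This suggests a question:

> *Can the optimality of their scheme be read directly from the two players' payoffs?*

**Our Contributions** We prove the theorem by two direct comparisons with its objective $F$. In Proposition 3.1, we show that the scheme with parameter $x$ splits the social welfare in proportions $x$ and $1-x$, and so guarantees at least $F(x)$. In Theorem 4.1, we show that every scheme guarantees at most $F(x)$ for some $x$. This second comparison is the new step, and it comes down to the three lines of (4.2). No dual program is formed, and no optimization over subsidies or value functions is carried out. Beyond the basic facts about MDPs recalled in Section 2, the only tool is a supporting line of a convex function of one real variable.

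**Related work** Worst-case approximate best responses have been studied in Stackelberg games (Gan et al., 2023), hidden-action contracts (Bacchiocchi et al., 2025) and reward design (Wu et al., 2025). Lin and Chen (2024) explain how a randomizing agent can harm the principal by taking a poor action with small probability, and our mixture is of this kind. The model, the theorem, the candidate schemes and the substitution $x=\alpha/(1+\alpha)$ are all due to Hu and Tao (2026). Two further lines of work lie behind the proof.

*Robust linear contracts.* For a principal who does not know the agent's action set, Carroll (2015) uses a separation argument in the plane to dominate any contract by a linear one. Our upper bound follows the same plan in a different model. Reading a Lagrange multiplier as the slope of an optimal value is classical (Rockafellar, 1970), and our slope $\alpha$ corresponds to Hu and Tao's multiplier for the incentive constraint.

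*Reward shaping.* The telescoping identity in Section 3 is the one behind potential-based shaping (Ng et al., 1999) and the performance difference lemma (Kakade & Langford, 2002). Hu and Tao use it as well, and the resulting formula for the agent's payoff appears in their equation (A.3).

## 2 Problem Formulation

**The Model** There are finite sets $\mathcal S$ of states and $\mathcal A$ of actions, timesteps $h=0,\dots,H-1$, a transition kernel $P(s'|s,a,h)$ and an initial state $\hat s$. The principal and the agent have real rewards $r_P(s,a,h)$ and $r_A(s,a,h)$. The social welfare reward is $r_{\rm sw}=r_P+r_A$.

**Policies and Payoffs** A randomized policy is represented by its occupancy measure $\mu$, where $\mu(s,a,h)$ is the probability of visiting $s$ and playing $a$ at time $h$. The expected total of a reward $u$ is

$$\langle u,\mu\rangle=\sum_{s,a,h}u(s,a,h)\,\mu(s,a,h).$$

The occupancy measures form a nonempty convex polytope $M$. It consists of the non-negative solutions of the flow equations

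$$\sum_a\mu(s,a,0)=\mathbf 1\{s=\hat s\},\qquad \sum_a\mu(s,a,h)=\sum_{s',a'}\mu(s',a',h-1)P(s|s',a',h-1)\quad(h\ge1),$$

since each such solution is realized by playing $a$ at $(s,h)$ with probability proportional to $\mu(s,a,h)$.

A **subsidy scheme** is a function $\Delta r(s,a,h)\ge0$. Under a given scheme, the two payoffs are

$$U_P(\mu)=\langle r_P-\Delta r,\mu\rangle,\qquad U_A(\mu)=\langle r_A+\Delta r,\mu\rangle.$$

Their sum is the **social welfare** $W(\mu)=\langle r_{\rm sw},\mu\rangle$, which does not depend on the scheme. We write $W^*=\max_M W$, which is $V^*_{\rm sw}(\hat s,0)$ in Hu and Tao's notation.

**Optimization Objective** The agent's **regret** is $R(\mu)=\max_M U_A-U_A(\mu)$. The **guarantee** of the scheme at tolerance $t\ge0$ is

$$G_{\Delta r}(t)=\min\{U_P(\mu):\mu\in M,\ R(\mu)\le t\}.$$

A *globally $\epsilon$-incentive-compatible* ($\epsilon$-IC) agent may play any $\mu$ with $R(\mu)\le\epsilon$. The principal's problem is therefore

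$$\mathrm{OPT}=\sup_{\Delta r\ge0}G_{\Delta r}(\epsilon).$$

**Value Functions** For $x\in[0,1]$, let $V_x^*$ and $Q_x^*$ be the optimal value functions for the reward $r_x=x\,r_{\rm sw}-r_P$. They satisfy $V_x^*(\cdot,H)=0$ and the Bellman equations

$$Q_x^*(s,a,h)=r_x(s,a,h)+\sum_{s'}P(s'|s,a,h)V_x^*(s',h+1),\qquad V_x^*(s,h)=\max_aQ_x^*(s,a,h).$$

We abbreviate $v_x=V_x^*(\hat s,0)=\max_{\mu\in M}\langle r_x,\mu\rangle$. For $x\in[0,1)$, define

$$F(x)=xW^*-v_x-\frac{x}{1-x}\,\epsilon,\qquad \Delta r_x(s,a,h)=V_x^*(s,h)-Q_x^*(s,a,h).$$

The second Bellman equation gives $\Delta r_x\ge0$, so $\Delta r_x$ is a subsidy scheme.

## 3 Warm-Up: Sharing the Social Welfare

Under $\Delta r_x$, both payoffs depend on the policy only through its welfare. The agent can then hurt the principal only at a proportional cost to itself.

**Proposition 3.1** (Welfare Sharing). *For every $\epsilon\ge0$ and $x\in[0,1)$, we have $G_{\Delta r_x}(\epsilon)\ge F(x)$.*

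*Proof.* For a policy with occupancy measure $\mu$, the expected subsidy telescopes:

$$\langle\Delta r_x,\mu\rangle=\mathbb E\sum_{h=0}^{H-1}\Big(V_x^*(s_h,h)-V_x^*(s_{h+1},h+1)-r_x(s_h,a_h,h)\Big)=v_x-\langle r_x,\mu\rangle.$$

Since $r_P+r_x=x\,r_{\rm sw}$, the payoffs under $\Delta r_x$ are

$$U_P(\mu)=xW(\mu)-v_x,\qquad U_A(\mu)=(1-x)W(\mu)+v_x.$$

By the second formula, $R(\mu)\le\epsilon$ means $W(\mu)\ge W^*-\epsilon/(1-x)$. The first formula then gives $U_P(\mu)\ge F(x)$. $\square$

## 4 Optimal Subsidies for Globally $\epsilon$-IC Agents

It remains to show that no other scheme does better. The share $x$ with which we compare a given scheme is determined by how fast its guarantee falls as the tolerance grows.

**Theorem 4.1** (Hu & Tao, 2026). *Let $\epsilon>0$. The function $F$ is concave and attains its maximum on $[0,1)$, and*

$$\mathrm{OPT}=\max_{x\in[0,1)}F(x).$$

*For every maximizer $x^*$, the scheme $\Delta r_{x^*}=V^*_{x^*}-Q^*_{x^*}$ is optimal.*

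*Proof.* Fix any scheme $\Delta r$ and write $G=G_{\Delta r}$. The function $G$ is non-increasing. It is also convex, because a mixture of minimizers for two tolerances is feasible for the same mixture of the tolerances, and $U_P$ is linear. Hence $G$ has a supporting line at the interior point $\epsilon$, with some slope $-\alpha\le0$:

$$G(\epsilon)+\alpha\epsilon\le G(t)+\alpha t\qquad\text{for all }t\ge0.\tag{4.1}$$

Put $x=\alpha/(1+\alpha)\in[0,1)$, so that $\alpha=x/(1-x)$. Let $\nu\in M$ maximize $U_A$, and let $\mu\in M$ maximize $\langle r_x,\cdot\rangle$. The mixture $\rho=x\nu+(1-x)\mu$ has regret

$$t=(1-x)\big(U_A(\nu)-U_A(\mu)\big),$$

so $G(t)\le U_P(\rho)$. For this $t$, inequality (4.1) gives

$$
\begin{aligned}
G(\epsilon)+\frac{x}{1-x}\,\epsilon
&\le xU_P(\nu)+(1-x)U_P(\mu)+x\big(U_A(\nu)-U_A(\mu)\big)\\
&=xW(\nu)-\big(xW(\mu)-U_P(\mu)\big)\\
&\le xW^*-v_x.
\end{aligned}\tag{4.2}
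$$

The last step uses $xW(\mu)-U_P(\mu)=\langle r_x+\Delta r,\mu\rangle\ge v_x$, which holds because $\Delta r\ge0$. Thus $G_{\Delta r}(\epsilon)\le F(x)$.

Finally, $v_x$ is the maximum of finitely many affine functions of $x$, one for each vertex of $M$, and $x/(1-x)$ is convex. So $F$ is concave and continuous on $[0,1)$. It tends to $-\infty$ as $x\to1$, and therefore attains its maximum. For any maximizer $x^*$ and any scheme $\Delta r$, the bound above and Proposition 3.1 yield

$$G_{\Delta r}(\epsilon)\le F(x^*)\le G_{\Delta r_{x^*}}(\epsilon).$$

Hence $\Delta r_{x^*}$ is optimal and $\mathrm{OPT}=F(x^*)$. $\square$

**History-Dependent Strategies** The same proof applies when subsidies and policies may depend on the history. Let $M$ be the polytope of trajectory distributions obtained by randomizing over deterministic history-dependent policies, and read $\langle u,\mu\rangle$ as the expected total of $u$. The numbers $W^*$ and $v_x$ do not change, since backward induction is optimal among these policies too. Every step above remains valid, so the Markovian scheme $\Delta r_{x^*}$ is still optimal.

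**Remark** At the boundary $\epsilon=0$, the maximum has to be read as a supremum. For example, a single period with two actions of rewards $(r_P,r_A)=(1,0)$ and $(0,0)$ gives $F(x)=x$. With this reading the theorem still holds. Indeed, $F$ is concave as before. Since $r_1=r_A$, a best response $\nu$ to any scheme has $U_A(\nu)\ge v_1$, and so

$$G_{\Delta r}(0)\le W(\nu)-U_A(\nu)\le W^*-v_1=\lim_{x\to1}F(x).$$

Together with Proposition 3.1, this shows that $\mathrm{OPT}=\sup_{[0,1)}F$, and that $\Delta r_{x^*}$ is optimal whenever $x^*$ attains the supremum.

## 5 Conclusion

The variable in Hu and Tao's theorem is the principal's share of the social welfare. Every share $x\in[0,1)$ can be implemented with non-negative payments. A scheme whose guarantee has slope $-\alpha$ at $\epsilon$ does no better than the welfare-sharing scheme with $x=\alpha/(1+\alpha)$. The dynamics of the MDP are needed only to implement the shares: the upper bound uses only linear payoffs, non-negative subsidies and the agent's ability to mix policies.
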